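# The minimax rate of classification when only the losses mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a binary hypothesis class can be learned from a dependent sample when the only assumption is that the conditional expected loss of each hypothesis approaches its risk. For classes of VC dimension $d$ and Littlestone dimension $L$, and for conditionally unbiased or geometrically mixing losses, the minimax excess risk is of order $\sqrt{d/n}+L/n$. Empirical risk minimization can incur $\sqrt{L/n}$. The term $L/n$ cannot be removed, and some class of VC dimension at most four is not learnable at all. We also obtain the minimax rate up to constants for every polynomial mixing exponent other than $1/2$, and up to logarithmic factors for an arbitrary mixing rate.

**Keywords:** weak dependence, minimax rate, VC dimension, Littlestone dimension, martingale inequalities.

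## 1. Introduction

Let $(X_t,Y_t)_{t\ge1}$ be a sequence of labelled examples with a common distribution, and let $\mathcal H$ be a class of binary classifiers. Write $R(h)$ for the probability that $h$ misclassifies an example. We study how small the excess risk $R(\hat h)-\inf_{\mathcal H}R$ can be made when $\hat h$ is computed from the first $n$ examples. For independent examples the answer is of order $\sqrt{d/n}$, where $d$ is the VC dimension, and empirical risk minimization (ERM) attains it.

VC theory extends to several kinds of dependence. Rates under $\beta$-mixing go back to Yu [21], and sharp rates under Dobrushin's condition were recently obtained in [22]. Ergodicity alone gives uniform convergence without a rate [2]. For sequences drawn adaptively from a constrained family of distributions, see [7].

The coefficients in [21, 22] are defined through total variation, so they involve events unrelated to the learning problem. A less demanding approach tests dependence only against a prescribed family of functions [10, 18]. Exponential inequalities under such conditions were proved in [12], and for sums in smooth Banach spaces in [6]. In learning, the natural family consists of the losses of the hypotheses. Abélès, Clerico and Neu [1] adopted a one-sided form of this assumption and bounded the generalization gap by the regret in an online game with delays. The discrepancy of Kuznetsov and Mohri [16] likewise involves only conditional expected losses.

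The guarantees in [1, 16] are expressed through the complexity of *online* learning. For binary classes this is the Littlestone dimension $L$, which can be arbitrarily large when $d=1$. Even when the centered losses are martingale differences, the available bound is $\sqrt{L/n}$ [4, 20]. These works leave two questions open. Does learning under such an assumption require anything beyond finite VC dimension? If so, what is the optimal rate?

We answer both questions. Finite VC dimension is not enough, whatever the algorithm. However, for quickly mixing losses the Littlestone dimension contributes only a term $L/n$. The sample complexity is then of order $d/\varepsilon^2+L/\varepsilon$.

Section 2 introduces the mixing condition and the tools we quote. Section 3 states the upper and lower bounds and compares them with earlier work. Section 4 describes the learning procedure. The proofs are in the appendices.

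## 2. Preliminaries and notation

Let $\mathcal H\subset\{0,1\}^{\mathcal X}$. The examples $Z_t=(X_t,Y_t)$ have a common law $P$ and are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. For any classifier $g$, put $\ell_g(x,y)=\mathbf 1\{g(x)\ne y\}$ and $R(g)=\int\ell_g\,dP$. A *profile* is a nonincreasing function $\varphi:\{0,1,\dots\}\to[0,1]$ with $\varphi(0)=1$.

**Definition 2.1.** The process is *$(\mathcal H,\varphi)$-mixing* if, for all $h\in\mathcal H$, $t\ge0$ and $k\ge1$,
$$\big|\mathbb E[\ell_h(Z_{t+k})\mid\mathcal F_t]-R(h)\big|\le\varphi(k)\quad\text{almost surely.}\tag{2.1}$$
Its losses are *conditionally unbiased* if this holds with $\varphi(k)=0$ for all $k\ge1$.

**Example 2.2.** A stationary process that is $\varphi$-mixing in Ibragimov's sense satisfies (2.1) for every class.

**Example 2.3.** At each time, with a fixed probability, let the covariate be chosen as an arbitrary function of the past and labelled by a fair coin. Otherwise let a fresh example be drawn from a fixed law. The conditional expected loss of each classifier is then constant, although the covariates may have arbitrarily long memory.

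The *Littlestone dimension* $\operatorname{Ldim}(V)$ of a class $V$ is the largest depth of a complete binary tree, with internal nodes labelled by points, in which every root-to-leaf labelling is realized by a member of $V$. We set $\operatorname{Ldim}(\emptyset)=-1$. It equals the optimal mistake bound in realizable online prediction [17].

For $V\neq\emptyset$, let $g_V(x)$ be a label $y$ that maximizes $\operatorname{Ldim}\{h\in V:h(x)=y\}$. Then, for every $x$,
$$V^x:=\{h\in V:h(x)\ne g_V(x)\}\quad\text{satisfies}\quad\operatorname{Ldim}(V^x)<\operatorname{Ldim}(V).\tag{2.2}$$

We use three published results.

- **(F1)** [14] For every probability measure $Q$ and $\rho\in(0,1]$, a class of VC dimension at most $d$ has a $\rho$-cover for the distance $Q(h\ne h')$ consisting of at most $e(d+1)(2e/\rho)^d\le(30/\rho)^d$ of its members.
- **(F2)** [13] The minimax theorem holds for a possibly infinite zero-sum game with payoffs in $\{0,1\}$ if its triangular submatrices have bounded size. This is the case when the rows form a class of finite Littlestone dimension.
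- **(F3)** [11, Chapter 14] For the class of all classifiers on $d\ge2$ points, every learner given $r\ge d$ independent examples has expected excess risk at least $c\sqrt{d/r}$ under some distribution.

The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

## 3. Main assumptions and results

### 3.1. Assumptions

**Assumption A1.** The sets $\mathcal X$ and $\mathcal H$ are countable. The class has VC dimension at most $d$ and Littlestone dimension at most $L$, where $1\le d\le L$.

**Assumption A2.** The process is $(\mathcal H,\varphi)$-mixing.

Countability serves only to avoid questions of measurability. Learners may be randomized, and a learner is *proper* if its output lies in $\mathcal H$. The minimax risk is
$$\mathfrak M_n(d,L,\varphi)=\sup_{\mathcal H}\ \inf_{\hat h\text{ proper}}\ \sup_{(Z_t)}\ \Big(\mathbb E R(\hat h)-\inf_{\mathcal H}R\Big),$$
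where the suprema run over classes satisfying A1 and stationary processes satisfying A2.

The profile enters through two averages. For real $m\ge1$, let
$$A(m)=\frac1m\sum_{1\le k\le m}\varphi(k-1),\qquad B(m)=\frac1{\sqrt m}\sum_{1\le k\le m}\frac{\varphi(k-1)}{\sqrt k}.$$
For $m<1$, put $A(m)=B(m)=1$. The functions $mA(m)$ and $\sqrt m\,B(m)$ are nondecreasing, and $1/m\le A(m)\le B(m)$ for $m\ge1$.

### 3.2. Main results and corollaries

**Theorem 3.1 (upper bounds).** Let A1 hold and let $n\ge L$. There are proper learners $\hat h$ and $\tilde h$, neither of which uses $\varphi$, with the following guarantees under A2.

(i) For every profile,
$$\mathbb E R(\hat h)-\inf_{\mathcal H}R\le C\,A\Big(\frac nL\Big)+C\,B\Big(\frac{n}{d\log(en/L)}\Big).$$

(ii) If $\varphi(k)\le\chi k^{-\gamma}$ for all $k\ge1$, where $\gamma>1/2$, then
$$\mathbb E R(\tilde h)-\inf_{\mathcal H}R\le C\,A\Big(\frac nL\Big)+C_{\chi,\gamma}\sqrt{\frac dn}.$$

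*Remark.* The proof uses neither stationarity nor the common marginal. It applies to any function $R:\mathcal H\to[0,1]$ for which (2.1) holds.

**Theorem 3.2 (lower bounds).** Let $4\le d\le L\le n$ and let $\varphi$ be a profile. In each statement below, the bound holds on some stationary $(\mathcal H,\varphi)$-mixing process.

(i) There is a finite class, depending only on $L$, of VC dimension at most $4$ and Littlestone dimension at most $L$, on which every learner has expected risk at least $2^{-11}A(n/L)$ although $\min_{\mathcal H}R=0$.

(ii) There is a finite class with both dimensions at most $d$ on which every learner has expected excess risk at least
$$c\max_{1\le k\le n/d}\varphi(k-1)\sqrt{kd/n}.$$

(iii) If $\varphi(k)=(k+1)^{-\gamma}$ with $0<\gamma<1/2$, there is a finite class with both dimensions at most $d$ on which every proper learner has expected excess risk at least $c_\gamma\big(d\log(en/d)/n\big)^\gamma$.

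Parts (i) and (ii) cover improper learners as well. Together, the two theorems give the minimax rates.

**Corollary 3.3.** Let $4\le d\le L\le n$. For every profile,
$$c\Big(A(n/L)+\frac{B(n/d)}{\log(en/d)}\Big)\le\mathfrak M_n\le C\Big(A(n/L)+B(n/d)\sqrt{\log(en/d)}\Big).$$
For the following profiles, $\mathfrak M_n$ is determined up to constants that depend only on $\varphi$.

| Profile | Order of $\mathfrak M_n(d,L,\varphi)$ |
|---|---|
| Conditionally unbiased, geometric, or $(k+1)^{-\gamma}$ with $\gamma>1$ | $\sqrt{d/n}+L/n$ |
| $(k+1)^{-1}$ | $\sqrt{d/n}+(L/n)\log(en/L)$ |
| $(k+1)^{-\gamma}$ with $1/2<\gamma<1$ | $\sqrt{d/n}+(L/n)^\gamma$ |
| $(k+1)^{-\gamma}$ with $0<\gamma<1/2$ | $\big((L+d\log(en/d))/n\big)^\gamma$ |

**Corollary 3.4.** There is a countable class of VC dimension at most $4$ with the following property. For every $n\ge4$ and every learner, some stationary process with conditionally unbiased losses and $\min_{\mathcal H}R=0$ forces expected risk at least $2^{-11}$.

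The rates of Theorem 3.1 cannot be obtained by a sharper analysis of ERM.

**Proposition 3.5.** Let $L$ be even and larger than a universal constant, and let $n$ be a multiple of $L/2$. There are a class of thresholds, of VC dimension $1$ and Littlestone dimension $L$, and a stationary process with conditionally unbiased losses, on which every ERM has expected excess risk at least $c\sqrt{L/n}$.

### 3.3. Discussion of results

For conditionally unbiased losses, the uniform martingale laws of [4, 20] give sample complexity $O(L/\varepsilon^2)$. Proposition 3.5 shows that this is the correct order for ERM. The optimal order is $d/\varepsilon^2+L/\varepsilon$. In particular, the rate for independent data is recovered as soon as $n\ge L^2/d$.

For a finite class, the bound of [1] is of order $\min_k\{\varphi(k)+\sqrt{k\log|\mathcal H|/n}\}$, up to logarithms. Under polynomial mixing it decays as $n^{-\gamma/(2\gamma+1)}$, whereas Corollary 3.3 gives the exponent $\min(\gamma,1/2)$. For a fixed finite class this exponent is already accessible by the martingale method of Peligrad, Utev and Wu [19], which we use. What is new is the dependence on the class: $d$ and $L$ enter through different averages of the profile, and both terms are necessary.

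The setting of [1] is broader in other respects. It covers general bounded losses and assumes only one side of (2.1). Our lower bounds apply to that setting directly, while our upper bounds use both sides. The one-sided and two-sided conditions coincide in the conditionally unbiased case.

Corollary 3.4 is compatible with the theorem of Adams and Nobel [2]. Their result concerns each ergodic process separately, whereas our hard process depends on $n$.

## 4. The learning procedure

Assume $n\ge6L$, since otherwise $A(n/L)\ge1/6$ and any output will do. Put $m=\lfloor n/(6L)\rfloor$. The first two stages each use $2L$ consecutive blocks of $m$ examples and ignore the labels. The last stage uses the remaining examples, of which there are at least $n/3$.

Building candidates from unlabelled data and then validating them is the scheme used in [15]. The difficulty here is that (2.1) does not control disagreement probabilities. A cover built on one part of the sample need not be a cover on the next.

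### 4.1. A list of size $m^{O(L)}$

Let $\emptyset\ne V\subset\mathcal H$, and consider the game on $\mathcal H\times\mathcal X$ with payoff $\mathbf 1\{h(x)\ne g_V(x)\}$. Its rows have Littlestone dimension at most $L$. Call $V$ *tame* if there is a distribution $\mu_V$ on $\mathcal H$ such that
$$\mu_V\{h:h(x)\ne g_V(x)\}\le\frac1{2m}\quad\text{for all }x.\tag{4.1}$$
If $V$ is not tame, (F2) gives a distribution $Q_V$ on $\mathcal X$ such that
$$Q_V\{x:h(x)\ne g_V(x)\}\ge\frac1{4m}\quad\text{for all }h\in\mathcal H.\tag{4.2}$$
This use of the minimax theorem is adapted from [13], and the guessing of mistakes below from [5].

A *run* starts with $V=\mathcal H$ and performs the following steps for $j=1,\dots,2L$.

1. While $V$ is not tame, draw $x\sim Q_V$ and replace $V$ by $V^x$. Denote the result by $V_j$.
2. Choose uniformly among $m+1$ options: keep $V$, or replace it by $V^{X_t}$ for one of the $m$ times $t$ in block $j$.

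The run then draws $j$ uniformly and outputs a sample from $\mu_{V_j}$. If $V$ becomes empty, it outputs a fixed member of $\mathcal H$. All loops terminate by (2.2).

Let $\mathcal H_1$ be the set of outputs of $8m(16m^3)^L$ independent runs on the same data. Then $|\mathcal H_1|\le(128m^4)^L$.

### 4.2. A list of size $m^{O(d)}$

Put $\Lambda=512m^4$ and $\rho=1/(\Lambda m)$. A *rounding* is a map $\psi:\mathcal H_1\to\mathcal H_1$ with at most $(30/\rho)^d$ values. By (F1), for every distribution on $\mathcal X$ some rounding moves each hypothesis by at most $\rho$.

Only finitely many points are distinguished by $\mathcal H_1$. Hence, for any nonnegative weights $w$ on $\mathcal H_1$, von Neumann's minimax theorem gives a distribution $\Pi$ on roundings with
$$\sum_hw(h)\,\Pi\{\psi:\psi(h)(x)\ne h(x)\}\le\rho\sum_hw(h)\quad\text{for all }x.\tag{4.3}$$

Start with $w_1\equiv1$. Before block $j$ of this stage, choose $\Pi_j$ satisfying (4.3) for $w_j$. After the block, set
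$$p_j(h)=\Pi_j\{\psi:\psi(h)\text{ and }h\text{ disagree somewhere on block }j\},\qquad w_{j+1}(h)=w_j(h)\big(1+\Lambda p_j(h)\big).$$
This reweighting is in the spirit of Chazelle and Welzl [9]. The large multiplier $\Lambda$ is what avoids a logarithmic loss.

Finally, draw $8m$ roundings independently from $\frac1{2L}\sum_j\Pi_j$, and let $\mathcal H_2$ be the union of their images. Then
$$\log|\mathcal H_2|\le\log(8m)+d\log(15360\,m^5)\le12\,d\log(en/L).\tag{4.4}$$

### 4.3. Selection

The learner $\hat h$ is an ERM over $\mathcal H_2$ on the remaining examples.

The learner $\tilde h$ shrinks the list gradually. Let $I$ be the least integer with $2^I\ge2\log(en/L)$. It performs rounds $i=I,I-1,\dots,0$, and round $i$ uses the next $r_i=\lfloor2^{-i}n/6\rfloor$ examples.

In round $i\ge1$, it takes a cover of the current list as in (F1), for the empirical distribution of that round and the radius $\rho_i=\exp(-2^i)$. It assigns each hypothesis to a nearest center and keeps one ERM from each cell. In round $0$, it outputs an ERM over the surviving list. If some $r_i$ is zero, the output is arbitrary.

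### 4.4. Conclusions and perspectives

When only the losses mix, the Littlestone dimension measures the cost of finding a short list that contains a good hypothesis. The VC dimension measures the cost of choosing from that list.

Logarithmic gaps remain at the exponent $\gamma=1/2$ and for irregular profiles. Our rates are also worst-case over classes with given dimensions. A characterization of the individual learnable classes, and the optimal rate under the one-sided condition of [1], are natural next questions.

## Appendix A. Proof of Theorem 3.1

We add the learner's random seeds, one for each stage, to $\mathcal F_0$. They are independent of the process, so (2.1) is preserved. We write "$h=h^\circ$ on $I$" if $h(X_t)=h^\circ(X_t)$ for all $t\in I$. The proof rests on three lemmas.

**Lemma A.1.** For $h,h^\circ\in\mathcal H$ and $I=\{s+1,\dots,s+m\}$,
$$\big(R(h)-R(h^\circ)\big)_+\;\mathbb P(h=h^\circ\text{ on }I\mid\mathcal F_s)\le5A(m).$$

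**Lemma A.2.** Let $I_1,\dots,I_T$ be the consecutive blocks of length $m$ following time $s$, and let $h^\circ\in\mathcal H$ be $\mathcal F_s$-measurable. Let $\nu_j$ be an $\mathcal F_{s+(j-1)m}$-measurable distribution on $\mathcal H$. Suppose that, almost surely,
$$\frac1T\sum_{j=1}^T\nu_j\{h:h=h^\circ\text{ on }I_j\}\ge\frac14.$$
Then there is a random variable $G\ge0$, determined by $h^\circ$, the $\nu_j$ and the data, such that $\mathbb EG\le40A(m)$ and
$$\frac1T\sum_{j=1}^T\nu_j\{h:R(h)\le R(h^\circ)+G\}\ge\frac18.$$

**Lemma A.3.** Let $\mathcal L\subset\mathcal H$ and $h^\circ\in\mathcal L$ be $\mathcal F_s$-measurable, with $\log|\mathcal L|\le u$ for a constant $u\ge1$. Put $\Delta_h=R(h)-R(h^\circ)$. On the times $s+1,\dots,s+r$, let $\hat\Delta_h$ be the corresponding difference of empirical risks, and let $\hat\rho_h$ be the fraction of times at which $h$ and $h^\circ$ disagree.

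(i) We have $\mathbb E\max_{h\in\mathcal L}(\Delta_h-\hat\Delta_h)\le8B(r/u)$.

(ii) Suppose $\varphi(k)\le\chi k^{-\gamma}$ with $1/2<\gamma<1$. For every integer $J\ge1$ and every $\lambda\in(0,1/2]$,
$$\mathbb E\max_{h\in\mathcal L}(\Delta_h-\hat\Delta_h-\lambda\hat\rho_h)\le\frac{2^Ju}{\lambda r}+C_{\chi,\gamma}\Big(2^{-J(\gamma-1/2)}\sqrt{\frac ur}+r^{-\gamma}\Big).$$

In the proofs of Lemmas A.1 and A.3 we shift time so that $s=0$. We write
$$\delta_t=\ell_h(Z_t)-\ell_{h^\circ}(Z_t),\qquad\Delta_h=R(h)-R(h^\circ),\qquad\xi_t=\Delta_h-\delta_t.$$
By (2.1), $|\mathbb E[\xi_t\mid\mathcal F_{t-k}]|\le2\varphi(k)$ for $0\le k\le t$.

*Proof of Lemma A.1.* We may assume $\Delta_h>0$. Let $\tau$ be the first time in $I$ at which $h$ and $h^\circ$ disagree, with $\tau=m$ if there is none. Then $\sum_{t\le\tau}\delta_t\le1$, so
$$\Delta_h\tau\le1+\sum_{t=1}^m\xi_t-\sum_{t=\tau+1}^m\xi_t.$$
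Each of the two sums has conditional expectation given $\mathcal F_0$ at most $2\sum_{k=1}^m\varphi(k)\le2mA(m)$ in absolute value. For the second sum, condition first on $\mathcal F_i$ on the event $\{\tau=i\}$. Therefore $\Delta_h\mathbb E[\tau\mid\mathcal F_0]\le5mA(m)$. The claim follows because $\tau=m$ when $h=h^\circ$ on $I$. ∎

*Proof of Lemma A.2.* Define
$$G=\frac8T\sum_j\sum_h\nu_j(h)\big(R(h)-R(h^\circ)\big)_+\mathbf 1\{h=h^\circ\text{ on }I_j\}.$$
Lemma A.1, applied at the start of each block, gives $\mathbb EG\le40A(m)$.

Now fix the data and give the pair $(j,h)$ mass $\nu_j(h)/T$. The pairs with $h=h^\circ$ on $I_j$ have mass at least $1/4$. By Markov's inequality, those among them with $R(h)>R(h^\circ)+G$ have mass at most $1/8$. ∎

*Proof of Lemma A.3.* We combine a dyadic martingale decomposition, in the manner of [19], with the interlaced blocks used in [6, 12]. Let $\mathbb E_i$ denote conditional expectation given $\mathcal F_{\max(i,0)}$. Put $k_j=2^j-1$, $\varphi_j=\varphi(k_j)$ and
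$$U_t^j=\mathbb E_{t-k_j}\xi_t-\mathbb E_{t-k_{j+1}}\xi_t.$$

If $t\le k_j$, then $U_t^j=0$. Otherwise $U_t^j$ is a variable bounded by $2\varphi_j$, minus its conditional mean. Since $k_{j+1}=k_j+2^j$, these variables are martingale differences along each residue class modulo $2^j$.

By Hoeffding's lemma, their sum over a residue class with $r'$ elements is sub-Gaussian given $\mathcal F_0$, with variance proxy $4\varphi_j^2r'$. Its expected maximum over $\mathcal L$ is thus at most $2\varphi_j\sqrt{2r'u}$. Summing over the residue classes and using the Cauchy–Schwarz inequality gives
$$\mathbb E\max_{h\in\mathcal L}\frac1r\sum_{t=1}^rU_t^j\le3\,\varphi_j2^{j/2}\sqrt{u/r}.\tag{A.1}$$

(i) Put $x=r/u$. The claim is trivial if $x<1$. Otherwise choose $J$ with $2^J\le x<2^{J+1}$, and write $\xi_t=\sum_{j<J}U_t^j+\mathbb E_{t-k_J}\xi_t$. The last term satisfies
$$\frac1r\sum_{t=1}^r|\mathbb E_{t-k_J}\xi_t|\le2\varphi_J+\frac2r\sum_{k=1}^{k_J}\varphi(k)\le3\varphi_J2^{J/2}x^{-1/2}+2A(x).$$
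By monotonicity, $\varphi_j2^{j/2}\le2\sum_{2^{j-1}<k\le2^j}\varphi(k-1)/\sqrt k$. Together with (A.1), this yields the bound $6B(x)+2A(x)\le8B(x)$.

(ii) Put $K=k_J$ and write
$$\xi_t=(\mathbb E_{t-K}\delta_t-\delta_t)+\sum_{j\ge J}U_t^j+\mathbb E_0\xi_t,$$
where only finitely many terms are nonzero. By (A.1), the middle sum contributes at most $C_{\chi,\gamma}2^{-J(\gamma-1/2)}\sqrt{u/r}$. The last term contributes at most $\frac2r\sum_{t\le r}\varphi(t)\le C_{\chi,\gamma}r^{-\gamma}$.

For the first term we use $e^{y-y^2}\le1+y$ for $|y|\le1/2$, as in [8]. It gives
$$\mathbb E_{t-K}\exp\big(\lambda(\mathbb E_{t-K}\delta_t-\delta_t)-\lambda^2\delta_t^2\big)\le1.$$
Iterate this along a residue class modulo $K$. Jensen's inequality then shows that the expected maximum over $\mathcal L$ of $\sum(\mathbb E_{t-K}\delta_t-\delta_t-\lambda\delta_t^2)$ along that class is at most $u/\lambda$. It remains to sum over the $K\le2^J$ classes and to note that $\sum_t\delta_t^2=r\hat\rho_h$. ∎

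*Proof of Theorem 3.1.*

**First stage.** Fix $h^*\in\mathcal H$. For the analysis, define a *guided run* by changing the two steps of Section 4.1 as follows.

1. The point $x$ is drawn from $Q_V$ conditioned on $h^*(x)\ne g_V(x)$.
2. The class $V$ is restricted at the first time in the block at which $h^*(X_t)\ne g_V(X_t)$. It is kept if there is no such time.

A guided run always has $h^*\in V$. By (2.2), it makes at most $L$ restrictions in total.

Let $\nu_j$ be the law of a sample from $\mu_{V_j}$ in the guided run, with the data held fixed. It depends only on the data before block $j$. In every guided run, at least $L$ of the $2L$ blocks satisfy $g_{V_j}=h^*$ on block $j$. On such a block, (4.1) and a union bound show that a sample from $\mu_{V_j}$ agrees with $h^*$ with probability at least $1/2$. Hence Lemma A.2 applies with $h^\circ=h^*$ and provides a variable $G$.

By (4.2), the probability of any guided trajectory under an ordinary run is at least
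$$(4m)^{-L}(m+1)^{-2L}\ge(16m^3)^{-L}$$
times its probability under the guided run. Given the data, an ordinary run therefore outputs a hypothesis of risk at most $R(h^*)+G$ with probability at least $(16m^3)^{-L}/8$. All runs fail with probability at most $e^{-m}\le A(m)$. Since $h^*$ was arbitrary,
$$\mathbb E\min_{\mathcal H_1}R\le\inf_{\mathcal H}R+41A(m).$$

**Second stage.** Let $h^\circ$ minimize $R$ over $\mathcal H_1$. Summing (4.3) over the points of block $j$ gives $\sum_hw_j(h)p_j(h)\le m\rho\sum_hw_j(h)$. As $\Lambda m\rho=1$, the total weight at most doubles in each block. Moreover, $1+\Lambda p\ge(1+\Lambda)^p$ for $p\in[0,1]$. Thus
$$(1+\Lambda)^{\sum_jp_j(h^\circ)}\le w_{2L+1}(h^\circ)\le4^L|\mathcal H_1|\le\Lambda^L,$$
and so $\sum_jp_j(h^\circ)\le L$.

Lemma A.2 now applies with $\nu_j$ the law of $\psi(h^\circ)$ under $\Pi_j$, and provides a variable $G'$. Each sampled rounding satisfies $R(\psi(h^\circ))\le R(h^\circ)+G'$ with conditional probability at least $1/8$. All $8m$ of them fail with probability at most $e^{-m}$. Since $n/(12L)\le m\le n/L$, we conclude that
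$$\mathbb E\min_{\mathcal H_2}R-\inf_{\mathcal H}R\le82A(m)\le984\,A(n/L).\tag{A.2}$$

**Selection by $\hat h$.** Apply Lemma A.3(i) to $\mathcal L=\mathcal H_2$, with $h^\circ$ its best member, $u=12d\log(en/L)$ and $n/3\le r\le n$. An ERM satisfies $\hat\Delta_{\hat h}\le0$. The expected loss in this step is therefore at most
$$8B(r/u)\le48\,B\Big(\frac n{d\log(en/L)}\Big).$$
With (A.2), this proves (i).

**Selection by $\tilde h$.** Constants may now depend on $\chi$ and $\gamma$. Decreasing $\gamma$ if necessary, assume $\gamma<1$. Put $\varepsilon=\sqrt{d/n}$. We may assume that $\varepsilon$ is below a small universal constant. Since $2^I\le4\log(e/\varepsilon^2)$, we then have $r_i\ge2^{-i}n/12$ in every round.

The list entering round $i$ has logarithmic size at most $u_i=6\cdot2^id$. For $i=I$ this follows from (4.4). For $i<I$, (F1) gives the bound $d(2^{i+1}+\log30)\le u_i$. Consequently $u_i/r_i\le72\cdot4^i\varepsilon^2$.

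Consider a round $i\ge1$. Let $h^\circ$ be the best member of the entering list, and let $h$ be the survivor in its cell. Then $\hat\Delta_h\le0$ and $\hat\rho_h\le2\rho_i$. Apply Lemma A.3(ii) with
$$J=\Big\lceil\frac{2i}{\gamma-1/2}\Big\rceil,\qquad\lambda=\min\{1/2,\ 2^{(a+1)i}\varepsilon\},\qquad\text{where }a=2+\frac2{\gamma-1/2}.$$
This gives
$$\mathbb E\Delta_h\le C\Big(2^{(a+1)i}e^{-2^i}\varepsilon+2^{-i}\varepsilon+2^{ai}\varepsilon^2+(2^i/n)^\gamma\Big).$$
The sum over $1\le i\le I$ is at most
$$C\Big(\varepsilon+\varepsilon^2\log^a(e/\varepsilon^2)+\big(\log(en)/n\big)^\gamma\Big)\le C\varepsilon.$$
By Lemma A.3(i), round $0$ loses at most $8B(r_0/u_0)$. This is at most $C\varepsilon$, because $\sum_k\varphi(k-1)/\sqrt k\le C$. With (A.2), this proves (ii). ∎

## Appendix B. Proof of Theorem 3.2

### B.1. Part (i)

The construction hides the target in a nested family of affine planes. Each new example contradicts every fixed wrong hypothesis with probability exactly $1/2$. Yet it typically reveals only the next line containing the target.

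**The class.** Put $D=L-2$ and $q_j=2^{2^{D-j}}$ for $0\le j\le D$, so that $q_{j-1}=q_j^2$ and $q_D=2$. Let $W$ be a set of size $q_0$. We define a tree whose *nodes* are subsets of $W$, with root $W$. A node of depth $j-1<D$ is identified with the affine plane over the field with $q_j$ elements, and its children are the lines of that plane.

Distinct lines share at most one point. Hence any two nodes are nested or share at most one element.

For a colouring $f:W\to\{0,1\}$, put $F_i=f^{-1}(i)$. Choose $f$ so that at least half of the nodes of depth $D$ contain both colours. This is possible because a uniformly random colouring achieves one half on average.

The domain consists of the pairs $(S,u)$, where $S$ is a node or one of $F_0,F_1$, and $u\in W\cup\{\ast\}$. For $w\in W$, define
$$h_w(S,u)=\mathbf 1\{w\in S\text{ and }w\ne u\}.$$

**VC dimension.** Consider first the functions $S\mapsto\mathbf 1\{w\in S\}$. A shattered family contains at most one of $F_0,F_1$. It also contains at most two nodes. Indeed, three shattered nodes would be pairwise non-nested and would have a common element. That element would be the entire intersection of the first two, which excludes the pattern $(1,1,0)$.

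By Sauer's lemma, these functions produce at most $\sum_{i\le3}\binom5i=26$ patterns on five sets. On five points $(S_i,u_i)$, the hypotheses with $w\in\{u_1,\dots,u_5\}$ add at most five patterns. Since $31<32$, the VC dimension is at most $4$.

**Littlestone dimension.** We describe an online predictor for a target $h_w$. It stores a node $v$ known to contain $w$, initially $W$. On $(S,u)$, it predicts $1$ exactly when $S$ is a node containing $v$, or when $S=F_i$ and $f(w)=i$ is already known.

A false positive reveals that $w=u$. A false negative has one of three effects: it reveals $f(w)$, it reveals a strictly smaller node containing $w$, or it identifies $w$ as the only element of $S\cap v$. Once $w$ is identified, the predictor follows $h_w$. It thus makes at most $D+2=L$ mistakes.

**The draws.** Fix a target $w^*$. Let $z_0=((W,\ast),1)$, which every hypothesis classifies correctly, and let $x_0=(F_1,\ast)$. A *cycle* consists of $2D$ examples, called *draws*, generated as follows.

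Start from $v_0=W$. For $j=1,\dots,D$, choose $v_j$ uniformly among the $q_j+1$ lines of $v_{j-1}$ through $w^*$. Using an independent coin, let draw $j$ be
$$\begin{cases}((v_j,\ast),1)&\text{with probability }1/2,\\ ((v_{j-1},w^*),0)&\text{with probability }1/(2(q_j+1)),\\ z_0&\text{otherwise.}\end{cases}$$
Call the second outcome *revealing*. Each of the last $D$ draws is, independently and with equal probabilities, either $(x_0,f(w^*))$ or $((F_{f(w^*)},w^*),0)$.

The hypothesis $h_{w^*}$ never errs. Every other $h_w$ errs on each draw with probability exactly $1/2$, conditionally on all earlier draws and nodes:

- If $j\le D$ and $w\notin v_{j-1}$, it errs precisely on the first outcome.
- If $j\le D$ and $w\in v_{j-1}$, then $w$ lies on exactly one line through $w^*$. It errs with probability $\frac{q_j}{2(q_j+1)}+\frac1{2(q_j+1)}=\frac12$.
- If $j>D$, it errs on exactly one of the two outcomes.

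Concatenate independent cycles and shift them by a uniform offset. This gives a stationary sequence of draws $(\zeta_i)_{i\in\mathbb Z}$.

**The process.** Let $(b_t)_{t\in\mathbb Z}$ be independent Bernoulli variables with mean $p=D/(4n)$, independent of the draws. Define
$$\kappa_0=0,\qquad\kappa_t-\kappa_{t-1}=b_t,\qquad a_t=\min\{j\ge0:b_{t-j}=1\}.$$
Using independent coins, set $Z_t=\zeta_{\kappa_t}$ with probability $\varphi(a_t)$, and $Z_t=z_0$ otherwise. This process is stationary. Let $\mathcal F_t$ contain the offset, the variables $b_s$ and the coins up to time $t$, and the draws and nodes up to index $\kappa_t$.

If $a_{t+k}<k$, then $\kappa_{t+k}>\kappa_t$, so the draw used at time $t+k$ is new. For $w\ne w^*$, it follows that
$$0\le\mathbb E[\ell_{h_w}(Z_{t+k})\mid\mathcal F_t]-\frac12\sum_{j<k}p(1-p)^j\varphi(j)\le\varphi(k).$$
Taking expectations shows that $R(h_w)$ lies in the same interval of length $\varphi(k)$ as the conditional expectation. Thus (2.1) holds, and $R(h_{w^*})=0$.

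The example $(x_0,f(w^*))$ has marginal probability $\frac14\mathbb E\varphi(a_0)$. For $j\le n/L$ we have $(1-p)^j\ge3/4$. Since $D\ge L/2$, this gives
$$\frac14\,\mathbb E\varphi(a_0)\ge\frac14\cdot\frac34\cdot\frac D{4n}\cdot\frac nL\,A(n/L)\ge\frac3{128}A(n/L).\tag{B.1}$$

**The learner's error.** Draw $w^*$ uniformly from $W$. Let $\mathcal E$ be the event that the following three conditions hold.

- Draw $\kappa_1$ has position at most $\lceil D/2\rceil$ in its cycle. This has probability at least $1/4$.
- We have $\kappa_n-\kappa_1<D/2$. By Markov's inequality, this has probability at least $1/2$.
- None of the first $D$ draws of that cycle is revealing. This has probability at least $1-\sum_j\frac1{2(q_j+1)}\ge\frac23$.

These conditions are independent of one another, of $w^*$, and of the path $(v_1,\dots,v_D)$ of that cycle. In particular, $\mathbb P(\mathcal E)\ge1/12$.

On $\mathcal E$, the sample uses only the first $D$ draws of one cycle, and it depends on $w^*$ only through the path. Given $w^*$, a path has probability $\mathbf 1\{w^*\in v_D\}\prod_j(q_j+1)^{-1}$. Hence $v_D$ is uniform among the nodes of depth $D$, and given the path, $w^*$ is uniform on the two elements of $v_D$.

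With probability at least $1/2$, these two elements have different colours. In that case any learner mislabels $x_0$ with probability $1/2$. Overall it mislabels $x_0$ with probability at least $1/48$. By (B.1), its expected risk, averaged over $w^*$, is at least $2^{-11}A(n/L)$. Some $w^*$ attains this bound. ∎

### B.2. Parts (ii) and (iii)

Both constructions cut time into periods of length $k\le n$, with a uniform offset, and attach independent, identically distributed draws to the periods. The sample meets at most $3n/k$ periods. At lags of at least $k$ the draw is new, so the left side of (2.1) vanishes.

*Proof of (ii).* Take all classifiers on $d$ points, extended by the value $1$ at one further point. Let $z_0$ be that point with label $1$. A draw is an example from a distribution on the $d$ labelled points. At each time, emit the current draw with probability $\varphi(k-1)$, and emit $z_0$ otherwise.

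All conditional expected losses lie in $[0,\varphi(k-1)]$, so (2.1) also holds at lags below $k$. The excess risk of any classifier is at least $\varphi(k-1)$ times its excess risk under the law of a draw. The sample can be simulated from $\lfloor3n/k\rfloor\ge d$ independent draws, so (F3) gives the claim. ∎

*Proof of (iii).* If $n/d$ is bounded by a constant depending on $\gamma$, use (ii) with $k=1$. Otherwise put
$$k=\Big\lceil\frac{24\,n}{\gamma\,d\log(en/d)}\Big\rceil,\qquad M=4\lceil k^\gamma\rceil.$$
For $n/d$ large, we have $k\le n$ and $\log_2k\ge\frac12\log(en/d)$. Hence $3n/k\le\frac d4\log_2M$.

Write $[M]=\{1,\dots,M\}$. On $[d]\times[M]$, consider the hypotheses $h_u(i,a)=\mathbf 1\{u_i=a\}$ for $u\in[M]^d$. Both dimensions of this class are at most $d$.

Fix $u^*$. A draw is a pair $(i,S)$, where $i$ is uniform in $[d]$ and $S$ is a uniform subset of $[M]$ of size $M/2$ containing $u_i^*$. At each time in the period, emit $((i,a),\mathbf 1\{a\in S\})$ with a fresh uniform $a\in[M]$.

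Given the draw, the expected loss of $h_u$ is $\frac12-\frac1M$ if $u_i\in S$, and $\frac12+\frac1M$ otherwise. Since $2/M\le\varphi(k-1)$, condition (2.1) holds. A value other than $u_i^*$ lies outside $S$ with probability at least $1/2$, so
$$R(h_u)-R(h_{u^*})\ge\frac{\#\{i:u_i\ne u_i^*\}}{Md}.$$

Now let $u^*$ be uniform, and reveal to the learner the first $\lfloor3n/k\rfloor$ draws. Relative to the uniform law on subsets of size $M/2$, each $S$ has density at most $2$. Given $r$ draws with index $i$, the learner therefore guesses $u_i^*$ with probability at most $2^r/M$.

By Markov's inequality, $r\le\frac12\log_2M$ with probability at least $1/2$, and in that case $2^r/M\le1/2$. Each coordinate is thus wrong with probability at least $1/4$. The expected excess risk is at least $1/(4M)\ge k^{-\gamma}/32$, which has the claimed order. ∎

## Appendix C. Proofs of the remaining results

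*Proof of Corollary 3.3.* The general upper bound follows from Theorem 3.1(i), because $B(x/b)\le\sqrt b\,B(x)$ for $b\ge1$. The general lower bound follows from Theorem 3.2(i) and (ii), because
$$B(x)\le\log(ex)\max_{1\le k\le x}\varphi(k-1)\sqrt{k/x}\qquad(x\ge1).$$

In the first three rows of the table, $A(x)$ is of order $1/x$, $\log(ex)/x$ and $x^{-\gamma}$, respectively. These rows follow from Theorem 3.1(ii), Theorem 3.2(i), and Theorem 3.2(ii) with $k=1$.

In the last row, both $A(x)$ and $B(x)$ are of order $x^{-\gamma}$. It follows from Theorem 3.1(i) and Theorem 3.2(i) and (iii). ∎

*Proof of Corollary 3.4.* For each $L\ge4$, let $\mathcal H^{(L)}$ be the class of Section B.1, on its own domain $\mathcal X^{(L)}$, and fix one of its members as a default. Extend each member of $\mathcal H^{(L)}$ to the disjoint union of the domains by using the defaults on all other components. Let $\mathcal H$ consist of all these extensions.

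No member of $\mathcal H$ differs from the defaults on two components, so a shattered set lies in one component. The restriction of $\mathcal H$ to $\mathcal X^{(L)}$ is exactly $\mathcal H^{(L)}$. Hence the VC dimension is at most $4$, and the processes of Section B.1 are $(\mathcal H,\varphi)$-mixing. Apply Theorem 3.2(i) with $L=n$ and use $A(1)=1$. ∎

*Proof of Proposition 3.5.* On $\{0,\dots,2^L-1\}$, take $h_\theta(x)=\mathbf 1\{x\ge\theta\}$ for $0\le\theta\le2^L$. Put $J=L/2$ and $m=n/J$. A cycle consists of $L$ epochs of length $m$ and performs a binary search over $\theta\in\{1,\dots,2^L\}$, with one query point per epoch.

At each time, emit $(0,1)$ with probability $\eta\le1/2$. Otherwise emit the current query point with a fair label. Let $S$ be the number of ones minus the number of zeros among the fair labels of an epoch. At the end of the epoch, answer the query with the label $\mathbf 1\{S\ge0\}$. Concatenate independent cycles with a uniform offset.

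The resulting process is stationary and its losses are conditionally unbiased. Every $h_\theta$ with $\theta\ge1$ has excess risk $\eta$.

With probability at least $1/2$, the sample lies within one cycle. Fix such an offset, and let $\theta$ be the result of that cycle's search. Let $\Gamma$ be the number of sample errors of $h_0$ minus that of $h_\theta$. It is a sum of at most $J+1$ independent contributions, one for each epoch met by the sample, each of variance at most $4m$.

A complete epoch contributes $(-S)_+$ minus its number of examples $(0,1)$. By Khintchine's inequality, $\mathbb E(-S)_+\ge c_1\sqrt m$ for a universal $c_1\in(0,1]$. There are at least $J-1$ complete epochs and at most two incomplete ones. Therefore
$$\mathbb E\Gamma\ge c_1(J-1)\sqrt m-2\sqrt m-\eta n.$$

Take $\eta=c_1/(2\sqrt m)$. For $J$ larger than a universal constant, Chebyshev's inequality gives $\mathbb P(\Gamma>0)\ge1/2$. On this event no ERM selects $h_0$. The expected excess risk is thus at least $\eta/4\ge c\sqrt{L/n}$. ∎

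## References

[1] B. Abélès, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*, 2025.

[2] T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 2010.

[3] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[4] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[5] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[6] G. Blanchard and O. Zadorozhnyi. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli* 25, 2019.

[7] M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

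[8] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.

[9] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.

[10] J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* 132, 2005.

[11] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] H. Hang and I. Steinwart. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.* 45, 2017.

[13] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

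[15] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[16] V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. *NeurIPS*, 2015.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* 2, 1988.

[18] V. Maume-Deschamps. Exponential inequalities and functional estimations for weak dependent data; applications to dynamical systems. *Stoch. Dyn.* 6, 2006.

[19] M. Peligrad, S. Utev and W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* 135, 2007.

[20] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161, 2015.

[21] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

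[22] Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.
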